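# Optimal Item Switching for MNL Bandits: From Known Horizons to Anytime Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns customer preferences by varying an assortment pays for every product it adds or removes. For the multinomial logit (MNL) bandit with $N$ items, capacity $K$ and $T$ rounds, Dong, Li, Zhang and Zhou (ICML 2020) asked whether near-optimal regret is possible with $O(N\log\log T)$ item switches when the horizon is known, and with $O(N\log T)$ when it is not. We answer both questions affirmatively. For a known horizon and any fixed $\varepsilon>0$, we obtain regret $O(\sqrt{NT\log T})$ with $(2+\varepsilon)(N+K)\log_2\log T+O(N)$ switches. A lower bound shows that the leading constant 2 is optimal when $K=o(N)$. For an unknown horizon, we go below the requested bound and reach the optimal order $N\log T/\log\log T$. Our upper bounds on switching hold on every sample path and under any matroid constraint.

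## I. Introduction

Retailers and online platforms display a few products out of many and learn from what customers choose. In the standard model of this task, the MNL-bandit, regret $O(\sqrt{NT\log T})$ is achievable [3], and $\Omega(\sqrt{NT})$ is unavoidable for $K\le N/4$ [4]. Standard algorithms may rebuild the display after almost every customer, which is impractical when each change requires restocking a shelf.

Dong et al. [2] introduced two measures of this overhead. *Assortment switches* count the rounds in which the display changes, and *item switches* count the products added or removed. With a known horizon, they showed that near-optimal regret takes $\Theta(N\log\log T)$ assortment switches. For item switches, their ESUCB algorithm achieves $O(N\log^2T)$, which their appendix refines to $O(N\log T)$. Their $\log\log T$ algorithm gives only $O(NK\log\log T)$, because an update of one item's estimate may replace the whole assortment. They left the following question open:

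*Can near-optimal regret be achieved with $O(N\log\log T)$ item switches for a known horizon, and with $O(N\log T)$ for an unknown one?*

The semantic caching algorithm of Liu et al. [1] also pays for each inserted item. It holds its decision fixed over rapidly growing stages, timed by two kinds of clock. Each serving cost has its own clock. The entire arrival vector, whose accuracy depends only on elapsed time, shares one clock that ticks $O(\log\log T)$ times. Rebuilding everything at each tick of the shared clock is affordable, so only the individual clocks are expensive. We show how to put all MNL parameters on one shared clock, even though a parameter is observed only while its item is displayed.

### A. Our Contributions

**(1) Scheduling Reduction:** When time is measured in epochs ending with a no-purchase, regret and information depend only on how often each item is offered. Any fractional assortment can therefore be played with $2(N+K)$ item switches (Theorem 1).

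**(2) Algorithm Design:** Our algorithm, `SEC-MNL`, maintains a polytope of plausible fractional assortments. In each stage it plays one point that is informative about the whole polytope, and then adds one linear constraint.

**(3) Theoretical Guarantees:** Theorems 2 and 3 give the following bounds, where $\alpha\in(0,1]$ is any constant.

| Horizon | Result | Regret | Item switches |
|---|---|---|---|
| known | FH-DUCB [2], $T\ge N^4$ | $O(\sqrt{NT\log T}\log\log T)$ | $O(NK\log\log T)$ |
| known | refined ESUCB [2] | $\tilde O(\sqrt{NT})$ | $O(N\log T)$ |
| known | Theorem 2 | $O(\sqrt{NT\log T})$ | $O(N\log\log T)$ |
| unknown | AT-DUCB [2] | $O(\sqrt{NT\log T})$ | $O(NK\log T)$ |
| unknown | Theorem 3 | $O(\sqrt{NT\log T})$ | $O(N\log T)$ |
| unknown | Theorem 3 | $O(\sqrt{NT}\log^{1/2+\alpha}T)$ | $O(N\log T/\log\log T)$ |

**(4) Lower Bounds:** Theorem 4 shows that $N\log\log T$ and $N\log T/\log\log T$ are the optimal orders for every capacity $K\le N/2$, when $T\ge N^{1+\Omega(1)}$. For a known horizon and $K=o(N)$, it also matches the leading constant.

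### B. Related Work

**Assortment Learning.** The closest work is [2]. Epoch-based sampling and the monotonicity of the optimal revenue are due to Agrawal et al. [3]. Optimal designs have been used in MNL models to reduce the number of policy updates [10] and to identify the best assortment [11]. Those goals differ from ours, since a batch without policy updates can still alternate between very different assortments.

**Learning with Few Switches.** Grids with $O(\log\log T)$ stages appear in [5]–[8], and the stage rule of [1] builds on [2]. Batched elimination with an optimal design is standard for linear bandits [9]. Our design lemma is a Kiefer–Wolfowitz argument [12] after a Charnes–Cooper transformation [13], and a similar coverage inequality underlies policy elimination [16]. Our lower bound uses the time-window method of [2], [7], [8], with a prior that handles every capacity.

**Cyclic Scheduling.** We use McNaughton's wrap-around rule [14] and its matroid analogue, due to van den Heuvel and Thomassé [15].

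## II. System Model

### A. Assortment System

**Items and Constraints.** There are $N\ge2$ items, with known revenues $r_i\in[0,1]$ and unknown weights $v_i\in[0,1]$. The feasible assortments $\mathcal I$ are the independent sets of a loopless matroid with rank function $\mathrm{rk}$ and rank $K$. The *capacity model* of [2] is the case $\mathcal I=\{S:|S|\le K\}$.

**Choices.** In round $t$ the seller offers $S_t\in\mathcal I$. The customer buys $i\in S_t$ with probability $v_i/(1+\sum_{j\in S_t}v_j)$, and otherwise buys nothing.

**Fractional Assortments.** We identify sets with their indicator vectors and define
$$X=\Big\{y\in\mathbb R_+^N:\ \sum_{i\in A}y_i\le \mathrm{rk}(A)\ \ \forall A\subseteq[N]\Big\},\qquad R(y;w)=\frac{\sum_i r_iw_iy_i}{1+w\cdot y}\quad(w\ge0).$$
A lower bound on revenue is a linear constraint on $y$:
$$R(y;w)\ge\theta\iff \sum_i w_i(r_i-\theta)y_i\ge\theta.\tag{1}$$

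### B. Regret and Item Switching

Let $\theta^*=\max_{S\in\mathcal I}R(S;v)$, and let $S^*$ be an inclusion-minimal maximizer. With $S_0=\emptyset$, define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\theta^*-R(S_t;v)\big),\qquad \Psi(T)=\sum_{t=1}^T|S_t\,\triangle\, S_{t-1}|.$$
Every summand of the regret lies in $[0,1]$.

An *epoch* offers one set $S$ until the first no-purchase. Its expected length is $1+\sum_{i\in S}v_i$. Among rounds whose outcome is either $i\in S$ or no-purchase, the outcome is $i$ with probability $v_i/(1+v_i)$. Hence the number of purchases of $i$ in an epoch is geometric on $\{0,1,\dots\}$ with mean $v_i$, whatever else is offered [3].

## III. Low-Switching Schedules for a Known Fractional Assortment

We first show how to play a given $x\in X$ with few switches. Proofs of lemmas are in the Appendix.

**Lemma 1 (Linearity).** *A fixed sequence of $D$ epochs, of which $n_i$ contain item $i$, has expected regret $D\theta^*+\sum_i n_iv_i(\theta^*-r_i)$.*

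Items can thus be regrouped freely across epochs. Some of the resulting assortments may be poor, but the expected total regret is unchanged. We use the following grouping.

**Lemma 2 (Cyclic Scheduling [15, Theorem 2.1]).** *Let $D\ge1$ and $n_1,\dots,n_N\ge0$ be integers with $\sum_{i\in A}n_i\le D\,\mathrm{rk}(A)$ for all $A$. Then there are $B_1,\dots,B_D\in\mathcal I$ such that, for every $i$, the set $\{e:i\in B_e\}$ consists of $n_i$ cyclically consecutive indices.*

> **Algorithm 1: `Schedule`$(x,L)$, for $x\in X$ and $L>0$**
> 1. Set $n_i=\lceil Lx_i\rceil$ and $D=\lceil L\rceil+N$.
> 2. Run one epoch with each of the sets $B_1,\dots,B_D$ of Lemma 2, in order.

**Theorem 1 (Scheduling Guarantee).** *`Schedule`$(x,L)$ is well defined. It makes at most $2(N+K)$ item switches, including the change from the preceding assortment. Its expected regret is at most*
$$L(1+v\cdot x)\big(\theta^*-R(x;v)\big)+3N.$$

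*Proof.* A nonempty $A$ has $\mathrm{rk}(A)\ge1$, so $\sum_{i\in A}n_i\le L\,\mathrm{rk}(A)+N\le D\,\mathrm{rk}(A)$. Thus Lemma 2 applies. Moving to $B_1$ costs at most $2K$ switches, after which each item changes status at most twice.

Substituting $(L,Lx)$ for $(D,n)$ in Lemma 1 gives $L(1+v\cdot x)(\theta^*-R(x;v))$. Rounding $D$ adds at most $N+1$, and rounding the $n_i$ adds at most $N$. ∎

## IV. Online Learning with a Known Horizon

### A. Online Learning Setup

The algorithm receives a horizon $H\ge N$ and sets $\Lambda=\lceil8\ln(2NH^3)\rceil$. It also receives target stage lengths $N\Lambda=\tau_0\le\tau_1\le\tau_2\le\cdots$.

Each stage uses only its own data. Suppose item $i$ was offered in $m_i\ge1$ epochs of the stage, with an average of $\hat v_i$ purchases per epoch. Put
$$b_i=\frac{\Lambda}{m_i},\qquad l_i=\Big(\max\big\{\sqrt{\hat v_i}-\sqrt{b_i},\,0\big\}\Big)^2,\qquad u_i=\big(\sqrt{\hat v_i}+\sqrt{b_i}\big)^2.\tag{2}$$
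If $m_i=0$, put $l_i=0$ and $u_i=1$.

Call the stage *accurate* if $|\sqrt{\hat v_i}-\sqrt{v_i}|\le\sqrt{b_i}$ whenever $m_i\ge1$. In an accurate stage $l\le v\le u$, and for $m_i\ge1$,
$$u_i-l_i=(\sqrt{u_i}-\sqrt{l_i})(\sqrt{u_i}+\sqrt{l_i})\le4\sqrt{v_ib_i}+4b_i.\tag{3}$$

### B. Algorithm Design of `SEC-MNL`

**One Clock for All Items.** A stage of about $\tau$ rounds should estimate the revenue of every plausible assortment to within $O(\sqrt{N\Lambda/\tau})$. The next lemma supplies a fractional assortment that achieves this.

**Lemma 3 (Covering Design).** *Let $P\subseteq X$ be a nonempty polytope and let $a\in\mathbb R^N_+$. Using $O(N\log N)$ linear programs, one can find a point $x=\mathtt{Design}(P,a)$ in $P$ such that every $y\in P$ satisfies $\mathrm{supp}(y)\subseteq\mathrm{supp}(x)$ and*
$$\sum_{i\in\mathrm{supp}(y)}\frac{y_i}{x_i}\le 2N\,\frac{1+a\cdot y}{1+a\cdot x}.$$

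**Calibrating Epoch Lengths.** Mean epoch lengths range from $1$ to $K+1$. A warm-up stage finds a vector $a$ that predicts all of them within a constant factor. It stays short because items are withdrawn once they have sold often enough.

**Optimistic Elimination.** A fractional assortment survives if its optimistic revenue is at least the best pessimistic revenue. By (1), the survivors form a polytope.

> **Algorithm 2: `SEC-MNL` (Staged Elimination with Cyclic Schedules)**
>
> *Stage 0.* Let $x=\mathtt{Design}(X,0)$ and run `Schedule`$(x,2N\Lambda)$. Once an item has been bought $4\Lambda$ times, omit it from all later epochs of this stage. Set $a=u$ using (2), and set $P_1=X$.
>
> *Stage $s=1,2,\dots$*
> 1. Let $x=\mathtt{Design}(P_s,a)$ and $L=36\tau_s/(1+a\cdot x)$.
> 2. Run `Schedule`$(x,L)$ and compute $l,u$ from (2).
> 3. Let $\theta=\max_{S\in\mathcal I}R(S;l)$ and $P_{s+1}=\{y\in P_s:R(y;u)\ge\theta\}$.
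> 4. If $P_{s+1}=\emptyset$, or the stage lasted fewer than $\tau_s$ rounds, *freeze*: keep the current assortment in all remaining rounds.

### C. Theoretical Result and Its Discussion

**Theorem 2 (Known Horizon).** *Let $T\ge N$, $\gamma\ge2$ and $\kappa\in(1,2)$. There is a policy with*
$$\mathrm{Reg}(T)\le C_\kappa\,\gamma\sqrt{NT\ln T},$$
*where $C_\kappa$ depends only on $\kappa$, such that on every sample path*
$$\Psi(T)\le4N+2(N+K)\Big\lceil\log_\kappa\Big(1+\frac{\ln(T/N)}{2\ln\gamma}\Big)\Big\rceil .$$

**Remark 1 (Discussion of Theorem 2).** Taking $\gamma=2$ answers the fixed-horizon question of [2]. Taking $\kappa$ close to 2 then gives $(2+\varepsilon)(N+K)\log_2\ln T+O(N)$ switches. Item switches dominate assortment switches, so the theorem also improves FH-DUCB on that measure: it removes the factor $\log\log T$ from the regret and drops the assumption $T\ge N^4$.

In the capacity model, a stage needs only linear programs and the explicit schedule given in the Appendix. We make no running-time claim for general matroids.

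### D. Regret Analysis

We analyze the algorithm as if it ran forever, so that every stage it starts is completed. Write $\eta_s=\sqrt{N\Lambda/\tau_s}\le1$.

**Lemma 4 (Concentration).** *With probability at least $1-1/H$, every stage that ends by round $H$ is accurate.*

**Lemma 5 (Warm-Up).** *Stage 0 makes at most $4N$ item switches and has expected length at most $8N\Lambda$. If it is accurate, then for all $y\in X$,*
$$1+v\cdot y\le1+a\cdot y\le9(1+v\cdot y).$$

The next lemma shows that the single number $\tau_s$ controls the error over the whole polytope.

**Lemma 6 (Progress).** *Let $s\ge1$ and suppose stages $0,\dots,s$ are accurate. Then stage $s$ lasts at least $\tau_s$ rounds and $S^*\in P_{s+1}$, so the algorithm does not freeze. Moreover, $\theta^*-R(y;v)\le16\eta_s$ for all $y\in P_{s+1}$.*

Together with Theorem 1, these lemmas bound the performance of any choice of stage lengths.

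**Lemma 7 (Arbitrary Stage Lengths).** *Let $t\le H$, and let $M\ge1$ satisfy $\tau_M\ge t$. Then $\Psi(t)\le4N+2(N+K)M$ on every sample path, and*
$$\mathrm{Reg}(t)\le9N\Lambda+579\sqrt{N\Lambda}\,\sum_{s=1}^M\frac{\tau_s}{\sqrt{\tau_{s-1}}}.$$

*Proof of Theorem 2.* Take $H=T$, so that $\Lambda=O(\ln T)$. If $T\le N\Lambda$, always offering $\emptyset$ has regret at most $T\le\sqrt{N\Lambda T}$. Otherwise set
$$M=\Big\lceil\log_\kappa\Big(1+\frac{\ln(T/(N\Lambda))}{2\ln\gamma}\Big)\Big\rceil,\qquad \tau_s=T\gamma^{\,2-2\kappa^{M-s}}\quad(1\le s\le M),$$
and $\tau_s=T$ for $s>M$. The definition of $M$ gives $\tau_1>N\Lambda=\tau_0\ge T\gamma^{2-2\kappa^M}$. Since $\tau_M=T$, Lemma 7 gives the switching bound. Furthermore,
$$\sum_{s=1}^M\frac{\tau_s}{\sqrt{\tau_{s-1}}}\le\sqrt T\sum_{s=1}^M\gamma^{\,1-(2-\kappa)\kappa^{M-s}}\le\gamma\sqrt T\sum_{j\ge0}2^{-(2-\kappa)\kappa^j}.$$
The last series converges. As $N\Lambda\le\sqrt{N\Lambda T}$, Lemma 7 also gives the regret bound. ∎

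## V. Online Learning with an Unknown Horizon

### A. Algorithm Design

We use the standard device of restarting with squared horizons. Fix $\alpha\in[0,1]$. For $k=0,1,\dots$, run a fresh copy of `SEC-MNL` for $H_k=(2N)^{2^k}$ rounds. Run $k$ uses $H=H_k$, the corresponding $\Lambda_k$, and
$$\tau_s=N\Lambda_k\gamma_k^s,\qquad \gamma_k=2(\ln H_k)^\alpha\ge2.$$

### B. Theoretical Result and Its Discussion

**Theorem 3 (Unknown Horizon).** *Simultaneously for all $T\ge\max\{N,16\}$, this policy satisfies*
$$\mathrm{Reg}(T)=O\big(\sqrt{NT}\,(\ln T)^{1/2+\alpha}\big),\qquad\Psi(T)=O\Big(\frac{N\ln T}{1+\alpha\ln\ln T}\Big).$$
*The constants are absolute, and the second bound holds on every sample path.*

**Remark 2 (Discussion of Theorem 3).** The case $\alpha=0$ answers the anytime question of [2]. Any fixed $\alpha>0$ attains the order of their lower bound $\Omega(N\log T/\log\log(NT))$, which their upper bounds did not reach even for assortment switches.

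### C. Regret Analysis

*Proof of Theorem 3.* Consider the first $t\le H_k$ rounds of run $k$. Let $M\ge1$ be minimal with $\tau_M\ge t$, so that $M\le1+\ln H_k/\ln\gamma_k$.

If $t\le N\Lambda_k$, the regret is at most $t\le\sqrt{N\Lambda_kt}$. Otherwise $\tau_{M-1}<t$, and
$$\sum_{s=1}^M\frac{\tau_s}{\sqrt{\tau_{s-1}}}=\gamma_k\sum_{s=1}^M\sqrt{\tau_{s-1}}\le4\gamma_k\sqrt t.$$
By Lemma 7, these rounds incur regret $O(\gamma_k\sqrt{N\Lambda_kt})$ and make $O(N(1+\ln H_k/\ln\gamma_k))$ switches. The switching bound does not depend on the assortment that precedes the run.

Let run $k^*$ contain round $T$. Then $H_{k^*}\le T^2$, and $H_k<T$ for $k<k^*$. Hence $\gamma_k\sqrt{\Lambda_k}=O((\ln T)^{1/2+\alpha})$ for $k\le k^*$, and $\sum_{k\le k^*}\sqrt{\min\{H_k,T\}}=O(\sqrt T)$. This proves the regret bound.

There are $O(\ln\ln T)$ runs, and $\sum_{k\le k^*}\ln H_k\le4\ln T$. The runs with $\ln H_k\le\sqrt{\ln T}$ make $O(N\sqrt{\ln T})$ switches in total. All other runs have $\ln\gamma_k\ge\ln2+\frac\alpha2\ln\ln T$. Summing over runs proves the switching bound. ∎

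## VI. Lower Bounds for Every Capacity

### A. Theoretical Result and Its Discussion

**Theorem 4 (Necessary Switching).** *Consider the capacity model with $1\le K<N<T$, and let $\gamma\ge\max\{10,\ln T\}$. Suppose a possibly randomized policy satisfies one of the following conditions, and define $J$ accordingly.*

*(i) On every instance, $\mathrm{Reg}(T)\le\gamma\sqrt{NT}$. Put $J=\big\lfloor\log_2\frac{\ln(T/N)}{14\ln\gamma}\big\rfloor$.*

*(ii) On every instance, $\mathrm{Reg}(t)\le\gamma\sqrt{Nt}$ for all $N\le t\le T$. Put $J=\big\lfloor\frac{\ln(T/N)}{16\ln\gamma}\big\rfloor$.*

*If $J\ge1$, then on some instance*
$$\mathbb E\,\Psi(T)\ge2J\Big(N-K-\frac{5N}\gamma\Big)-K.$$

**Remark 3 (Discussion of Theorem 4).** Let $K\le N/2$, let $T\ge N^{1+c}$ for a fixed $c>0$, and let $\gamma$ be polylogarithmic in $T$. As $T\to\infty$, part (i) and Theorem 2 place the optimal number of switches for a known horizon between
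$$(2-o(1))(N-K)\log_2\ln T\qquad\text{and}\qquad(2+o(1))(N+K)\log_2\ln T.$$
These agree asymptotically when $K=o(N)$. Part (ii) and Theorem 3 show that the optimal anytime order is $N\log T/\log\log T$.

### B. Switching Analysis

The proof divides time into windows, in each of which almost every absent item must be tried again.

**Lemma 8 (Forced Insertions).** *Let $\varepsilon\in(0,1)$ and let $N\le t_1<\dots<t_{J+1}$ be integers. Suppose that on every instance and for all $j\le J$,*
$$\mathrm{Reg}(t_{j+1})\le\frac{\varepsilon^4}{8J}\,(t_{j+1}-t_j)\sqrt{N/t_j}.\tag{4}$$
*Then on some instance the expected number of insertions by round $t_{J+1}$ is at least $J(N-K-5\varepsilon N)$.*

*Proof of Theorem 4.* The cost $\Psi(T)$ equals twice the number of insertions minus $|S_T|$. It therefore suffices to satisfy (4) with $\varepsilon=1/\gamma$ and $t_{J+1}\le T$. In both cases $J\le\ln T\le\gamma$.

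For (i), let $t_1=N$ and $t_{j+1}=t_j+\lceil8\gamma^6\sqrt{Tt_j}\rceil$. Whenever $t_j\le T$, we have $t_{j+1}\le\gamma^7\sqrt{Tt_j}$. Induction and the choice of $J$ give
$$t_{j+1}\le\gamma^{14}\,T\,(N/T)^{2^{-j}}\le T\qquad(0\le j\le J).$$
The right side of (4) is at least $\gamma\sqrt{NT}\ge\mathrm{Reg}(T)\ge\mathrm{Reg}(t_{j+1})$.

For (ii), let $\beta=\lceil\gamma^{15}\rceil\le\gamma^{16}$ and $t_j=N\beta^{j-1}$. Then $t_{J+1}\le T$. Since $\beta-1\ge8\gamma^6\sqrt\beta$, the right side of (4) is at least $\gamma\sqrt{Nt_{j+1}}$. ∎

## VII. Conclusion and Future Directions

In the MNL-bandit, charging for every added or removed item gives the same optimal order of switching as charging once per assortment change. A covering design puts all parameters on one stage clock, and a cyclic schedule plays each stage with $O(N)$ switches. Two questions remain open here: the leading constant when $K$ is proportional to $N$, and the optimal switching cost under constraints that are not matroids, such as matchings.

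## VIII. Appendix

*Proof of Lemma 1.* An epoch with set $S$ has expected regret
$$\Big(1+\sum_{i\in S}v_i\Big)\big(\theta^*-R(S;v)\big)=\theta^*+\sum_{i\in S}v_i(\theta^*-r_i).$$
Sum over the epochs. ∎

*Proof of Lemma 2.* The general statement is Theorem 2.1 of [15]. In the capacity model, the wrap-around rule [14] gives it directly. Write $n_1$ copies of item 1, then $n_2$ copies of item 2, and so on. Send position $p$ of this list to epoch $p$ modulo $D$. No item appears twice in an epoch because $n_i\le D$. No epoch receives more than $K$ items because $\sum_in_i\le KD$. ∎

*Proof of Lemma 3.* The map $y\mapsto z=y/(1+a\cdot y)$ sends $P$ bijectively onto a polytope $Z$, with each constraint $c\cdot y\le d$ becoming $c\cdot z\le d(1-a\cdot z)$ [13]. Let $I$ be the set of coordinates that are not identically zero on $Z$. If $I=\emptyset$, take $x=0$.

Otherwise let $\Phi(z)=\sum_{i\in I}\ln z_i$. Start from the average of $|I|$ points of $Z$, one maximizing each coordinate in $I$. This point has $\Phi(z)\ge\max_Z\Phi-N\ln N$.

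While some $z'\in Z$ has $\sum_{i\in I}z_i'/z_i>2N$, replace $z$ by $(2Nz+z')/(2N+1)$. This increases $\Phi$ by
$$\sum_{i\in I}\ln\Big(1+\frac{z_i'}{2Nz_i}\Big)-|I|\ln\Big(1+\frac1{2N}\Big)\ge\ln2-\frac12>\frac16,$$
where we used $\prod_i(1+c_i)\ge1+\sum_ic_i$ for $c_i\ge0$. So the process stops within $6N\ln N$ updates, each requiring one linear program. The preimage $x$ of the final $z$ has support $I$, and the stopping condition is the claimed inequality. ∎

*Proof of Lemma 4.* Let $Y$ be geometric with mean $\mu\le1$. For $|\lambda|\le1/4$, put $q=\mu(e^\lambda-1)$, so that $\mathbb Ee^{\lambda Y}=1/(1-q)$. We have $|q|\le1/2$, $q\le\mu\lambda+0.6\mu\lambda^2$ and $q^2\le1.3\mu\lambda^2$. Since $-\ln(1-q)\le q+q^2$,
$$\ln\mathbb Ee^{\lambda(Y-\mu)}\le2\mu\lambda^2.$$

Let $\hat\mu$ be the mean of $m$ independent copies of $Y$, and let $b=\Lambda/m$. Apply Chernoff's bound with $\lambda=\pm\frac14\sqrt{b/\mu}$ if $\mu\ge b$, and with $\lambda=\pm\frac14$ otherwise. In both cases,
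$$\Pr\big[|\hat\mu-\mu|>\max\{\sqrt{\mu b},\,b\}\big]\le2e^{-mb/8}\le\frac1{NH^3}.$$
Each of the inequalities $|\hat\mu-\mu|\le\sqrt{\mu b}$ and $|\hat\mu-\mu|\le b$ implies $|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt b$.

Within a stage, each successive epoch count of item $i$ is geometric with mean $v_i$ conditionally on the past. After padding with independent copies, these counts form an i.i.d. sequence. A stage ending by round $H$ has index below $H$ and has $m_i\le H$. A union bound over the $NH^2$ choices of item, stage and sample size completes the proof. ∎

*Proof of Lemma 5.* An item switches at most once at the start of the stage, at most twice within the schedule, and at most once more on withdrawal. This gives $4N$ switches.

The stage contains $2N\Lambda+N$ no-purchases. By memorylessness, after the $4\Lambda$-th purchase of $i$, the expected number of further purchases of $i$ in that epoch is $v_i\le1$. The expected length is thus at most $2N\Lambda+N+N(4\Lambda+1)\le8N\Lambda$.

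Singletons are feasible, so all $x_i>0$ and all $m_i\ge1$. Assume the stage is accurate, which gives $a\ge v$. There are two cases for each item.

- If $i$ was bought at least $4\Lambda$ times, then $\sqrt{b_i}\le\frac12\sqrt{\hat v_i}$. Hence $\sqrt{a_i}\le\frac32\sqrt{\hat v_i}\le3\sqrt{v_i}$.
- Otherwise $i$ was never withdrawn, so $m_i\ge2N\Lambda x_i$. Hence $a_i\le(\sqrt{v_i}+2\sqrt{b_i})^2\le2v_i+4/(Nx_i)$.

Lemma 3 gives $\sum_iy_i/x_i\le2N$ for $y\in X$. Therefore $a\cdot y\le9\,v\cdot y+8$. ∎

*Proof of Lemma 6.* By induction on $s$, we may assume $S^*\in P_s$.

**Length.** Lemma 5 gives $L(1+v\cdot x)\ge4\tau_s$. Accuracy gives $\hat v_i\ge v_i/2-b_i$ for every offered item, so item $i$ is bought at least $n_iv_i/2-\Lambda$ times. The number of rounds in the stage is therefore at least
$$L+\tfrac12L\,v\cdot x-N\Lambda\ge2\tau_s-N\Lambda\ge\tau_s.$$

**Survival of $S^*$.** We use the monotonicity argument of [3]. Let $S$ be an inclusion-minimal maximizer of $R(\cdot\,;w)$ over $\mathcal I$, with value $\vartheta$. Then $r_i\ge\vartheta$ for all $i\in S$, since otherwise (1) would allow $i$ to be removed. By (1) again, $R(S;w')\ge\vartheta$ whenever $w'\ge w$.

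Taking $(w,w')=(l,v)$ gives $\theta\le\theta^*$. Taking $(w,w')=(v,u)$ gives $R(S^*;u)\ge\theta^*$. Thus $S^*\in P_{s+1}$.

**Uniform error.** Let $y\in P_s$. Since $m_i=n_i\ge Lx_i$, Lemmas 3 and 5 give
$$\sum_{i\in\mathrm{supp}(y)}y_ib_i\le\frac\Lambda L\cdot2N\,\frac{1+a\cdot y}{1+a\cdot x}=\frac{N\Lambda(1+a\cdot y)}{18\tau_s}\le\eta_s^2(1+v\cdot y).$$
By (3), the Cauchy–Schwarz inequality and $\eta_s\le1$,
$$(u-l)\cdot y\le4\sqrt{(v\cdot y)\,\eta_s^2(1+v\cdot y)}+4\eta_s^2(1+v\cdot y)\le8\eta_s(1+v\cdot y).$$
Because $l\le v\le u$ and $r_i\le1$, it follows that
$$R(y;l)\ge\frac{\sum_ir_il_iy_i}{1+v\cdot y}\ge R(y;v)-8\eta_s,\qquad R(y;u)\le\frac{\sum_ir_iu_iy_i}{1+v\cdot y}\le R(y;v)+8\eta_s.$$
The first chain at $y=S^*$ gives $\theta\ge\theta^*-8\eta_s$. For $y\in P_{s+1}$, the second gives $R(y;v)\ge\theta-8\eta_s\ge\theta^*-16\eta_s$. ∎

*Proof of Lemma 7.* If stage $M$ is reached, it either lasts at least $\tau_M\ge t$ rounds or ends in a freeze. So no later stage begins by round $t$. The switching bound follows from Theorem 1 and Lemma 5.

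Let $Z_s\ge0$ be the sum of $\theta^*-R(S_{t'};v)$ over all rounds $t'$ of the completed stage $s$. Let $G_s$ be the event that stages $0,\dots,s-1$ are executed and accurate. It is determined before stage $s$ begins.

On the event of Lemma 4, Lemma 6 rules out a freeze before round $t$, and $G_s$ holds for every stage $s$ begun by round $t$. Hence
$$\mathrm{Reg}(t)\le\frac tH+\mathbb EZ_0+\sum_{s=1}^M\mathbb E\big[Z_s\mathbf 1_{G_s}\big].$$
The first two terms total at most $1+8N\Lambda\le9N\Lambda$.

On $G_s$, Lemma 5 gives $L(1+v\cdot x)\le36\tau_s$. Also $\theta^*-R(x;v)\le16\eta_{s-1}$, by Lemma 6 when $s\ge2$ and because $\eta_0=1$ when $s=1$. Applying Theorem 1 conditionally on the past yields
$$\mathbb E\big[Z_s\mathbf 1_{G_s}\big]\le576\,\tau_s\eta_{s-1}+3N\le579\,\tau_s\eta_{s-1},$$
where the last step uses $\tau_s\eta_{s-1}\ge N\Lambda$. ∎

*Proof of Lemma 8.* **Prior.** Set all $r_i=1$. Independently for each item, draw a type $\sigma_i$ that equals each $j\in\{1,\dots,J\}$ with probability $p=\varepsilon K/(NJ)$ and is $0$ otherwise. Put
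$$\delta_0=0,\qquad\delta_j=\varepsilon^2\sqrt{N/t_j}\le1,\qquad v_i=\frac{1+\delta_{\sigma_i}}{2K}.$$
A feasible set of total weight $V$ has $V\le1$ and revenue $V/(1+V)$. If at most $K$ items have nonzero type, an optimal set contains all of them. In that case, for every feasible $S$,
$$\theta^*-R(S;v)\ge\frac1{8K}\sum_{i\notin S}\delta_{\sigma_i}.\tag{5}$$

Fix a window $(t_j,t_{j+1}]$ and let $m=Kt_j/(\varepsilon N)$. Define two events for each item $i$.

- $A_i$: item $i$ is offered in at most $m$ of the first $t_j$ rounds, and in no round of the window.
- $F_i$: fewer than $K$ of the other items have nonzero type.

The event $F_i$ is independent of $\sigma_i$, and $\Pr[F_i]\ge1-\varepsilon$ by Markov's inequality.

**Change of measure.** Fix the other types and compare $\sigma_i=0$ with $\sigma_i=j$. Write $w=1/(2K)$ and $w'=w(1+\delta_j)$. A round in which $i$ is not offered contributes no KL divergence. In a round in which it is offered, the two laws agree conditionally on $i$ not being bought. Its purchase probabilities are $q=w/(W+w)$ and $q'=w'/(W+w')$ for some $W\ge1$. The divergence of that round is therefore at most
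$$\frac{(q-q')^2}{q'(1-q')}=\frac{Ww^2\delta_j^2}{(W+w)^2\,w'}\le\frac{\delta_j^2}{2K}.$$

Stop the history after round $t_{j+1}$, or as soon as the policy selects $i$ for the $(\lfloor m\rfloor+1)$-th time, before that customer responds. The stopped history determines $A_i$. By the chain rule, its divergence is at most $m\delta_j^2/(2K)=\varepsilon^3/2$. By Pinsker's inequality, the two probabilities of $A_i$ differ by at most $\varepsilon$. Averaging over the other types and using $\Pr[\sigma_i\ne0]\le\varepsilon$, we obtain
$$\Pr[A_i\cap F_i\mid\sigma_i=j]\ge\Pr[A_i\mid\sigma_i=0]-2\varepsilon\ge\Pr[A_i]-3\varepsilon.$$

**Counting.** By (5), the regret in the window, averaged over the prior, is at least
$$(t_{j+1}-t_j)\frac{\delta_j\,p}{8K}\sum_i\big(\Pr[A_i]-3\varepsilon\big)=\frac{\varepsilon^3}{8J}(t_{j+1}-t_j)\sqrt{N/t_j}\,\Big(\frac1N\sum_i\Pr[A_i]-3\varepsilon\Big).$$
Comparing with (4) gives $\sum_i\Pr[A_i]\le4\varepsilon N$.

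At least $N-K$ items are absent in round $t_j$. At most $Kt_j/m=\varepsilon N$ items have been offered more than $m$ times by then. Every other absent item $i$ is inserted during the window unless $A_i$ occurs. The window thus contains at least $N-K-5\varepsilon N$ insertions in expectation. Sum over the $J$ disjoint windows, and choose an instance that attains at least the prior average. ∎
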